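\documentclass[onecolumn,twoside,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,mathtools}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\Sig}{\mathbf{\Sigma}}
\newcommand{\Pj}{\mathbf{\Pi}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vd}{\mathbf{d}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\vh}{\mathbf{h}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vxi}{\boldsymbol{\xi}}
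\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\define}{\coloneqq}
\newcommand{\Fro}{\mathrm{F}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\med}{med}

\begin{document}

\title{How Large an Image Does\\Phaseless Dictionary Learning Need?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how much data is needed to learn a patch dictionary from
phaseless measurements of an image. The image $\X$ has $T$ normalized
columns of length $N$. Its patches of size $s$ are generated from
independent non-Gaussian (for example, sparse) coefficients in an unknown
orthogonal dictionary. One observes $\abs{\G\X}^2$ in noise, where $\G$
is a real or complex Gaussian matrix with $\delta N$ rows. Let $\delta_*$
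be the ratio above which a column can be estimated better than by chance
when the dictionary is known. For $s=o(\sqrt N)$, we prove that one column
suffices to learn the dictionary if $\delta>\delta_*$. If
$\delta<\delta_*$, the dictionary can be learned exactly when
$T/(s^2N)\to\infty$, and hence never from a square image. With phases,
one column suffices for every $\delta>0$. The main step is a bound of
optimal order: at all ratios below $\delta_*$, the measurements of a sparse
column and those of a uniformly random one are within Kullback--Leibler
divergence $O(1/N)$.
\end{abstract}

\begin{IEEEkeywords}
Dictionary Learning, Phase Retrieval, Sample Complexity, Weak Recovery
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{P}{hase} retrieval asks for a signal when only the
magnitudes of linear measurements are available. If these are few or
noisy, prior knowledge is needed, and for images a common prior is that
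small patches are sparse in a dictionary. Tillmann, Eldar and
Mairal~\cite{TEM} proposed to learn this dictionary from the phaseless
data themselves. Their method, DOLPHIn, alternates between updates of the
image, the coefficients and the dictionary, and is aimed at low sampling
ratios and heavy noise. It freezes the dictionary during the first
iterations, since training on the early image estimates was found to harm
the result.

This raises a question that does not depend on the algorithm:
\emph{Can the dictionary be learned when the image cannot be retrieved?}
A large image has very many patches and the dictionary has few parameters,
so one may expect faint traces from all patches to add up. For linear
measurements this is correct at every positive sampling ratio.

In this work, we show that the loss of phase changes the answer. We study
the first measurement model of~\cite{TEM}, $\abs{\G\X}^2$ with Gaussian
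$\G$, and find a sharp threshold in the sampling ratio. Above it, one
column of the image determines the dictionary. Below it, the information
that a column of length $N$ carries about the dictionary is of order
$1/N$, so it \emph{decreases} as the column acquires more patches. The
dictionary can still be learned, although no column can be estimated, but
the image must be wider than it is high by a factor much larger than the
number of dictionary entries.

Section~\ref{sec:model} reviews earlier work and states the results.
Section~\ref{sec:upper} constructs the estimators, and
Section~\ref{sec:lower} proves the matching lower bound. Open points are
collected in Section~\ref{sec:end}. Two technical proofs are given in the
appendices.

\section{Dictionary Learning Without Phase}\label{sec:model}
Let $\K\in\{\R,\C\}$. We observe $\G$ and
\begin{equation}\label{eq:model}
  \Y=\abs{\G\X}^2+\sigma\mathbf{\Xi},\qquad \X\in\R^{N\times T},\quad
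  \G\in\K^{M\times N},\quad M=\lfloor\delta N\rfloor .
\end{equation}
The entries of $\G$ are independent standard Gaussians in $\K$, with
$\E\abs{G_{ij}}^2=1$. Those of $\mathbf\Xi$ are independent
$\mathcal N(0,1)$, and $\delta,\sigma>0$ are fixed. The rows of $\G$ are
denoted by $\g_i$.

\subsection{Prior and Related Work}
Further algorithms for joint phase retrieval and dictionary learning
followed~\cite{TEM}, see~\cite{QP,KBK,LTYEP}. The guarantees in this line
of work concern the convergence of iterations, and we know of no result on
the amount of data required. For directly observed signals, the problem
is well studied as dictionary learning~\cite{SWW} and as independent
component analysis~\cite{Comon}, where the optimal sample size is linear
in the dimension~\cite{AY}. Compressed linear measurements are treated
in~\cite{GE}. Parameters of a prior can also be estimated within message
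passing, under an identifiability condition on the iterates~\cite{KRFU}.

For a \emph{known} prior, phase retrieval has a weak recovery threshold,
below which no estimate is correlated with the signal. Mondelli and
Montanari~\cite{MM} studied it through second moments and spectral
methods. The limiting mutual information, and with it the threshold for
independent coordinates, is given by Barbier et al.~\cite{BKMMZ} for real
$\G$ and by Maillard et al.~\cite{MLKZ} for complex $\G$. We use their
formula. It implies that below the threshold a column carries information
$o(N)$ about the dictionary. A bounded second moment improves this to
$O(1)$, in a range of $\delta$ that can be smaller. Neither bound
determines the sample complexity.

Two results on other models are close in spirit. For spiked Wigner
matrices, El Alaoui, Krzakala and Jordan~\cite{EKJ} bound posterior
overlaps up to the reconstruction threshold, and show that the limit law
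of the log-likelihood ratio there does not depend on the prior. Balanov,
Bendory and Edidin~\cite{BBE} relate the divergence between latent-variable
models to their first differing likelihood moment, as the signal amplitude
tends to zero. In~\eqref{eq:model} the amplitude is fixed, and we need the
rate at which two priors become indistinguishable as the dimension grows.

\subsection{Signal Model and Main Results}
Let $s\geq2$ divide $N$, and cut each column into $p=N/s$ patches. The
dictionary $\D$ lies in the orthogonal group $O(s)$, and
$\hat\D\define\I_p\otimes\D$. The columns of $\X$ are independent copies of
\begin{equation}\label{eq:signal}
  \x=\hat\D\va/\norm{\va}_2,\qquad a_1,\dots,a_N
  \text{ independent with law }\pi .
\end{equation}
(If $\va=\mathbf0$, the quotient $\va/\norm\va_2$ stands for a normalized
vector of random signs.) By reading each column as a vectorized image, the
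same model describes $T$ images with nonoverlapping two-dimensional
patches under a dense Gaussian operator.

The law $\pi$ is fixed and known, as is $\sigma$. We assume that $\pi$ is
symmetric and subgaussian with variance one, that it has an absolutely
continuous component with positive density on some open interval, and that
$\kappa\define\E a_1^4-3\neq0$. The main example is the sparse law
$(1-\theta)\delta_0+\theta\mathcal N(0,1/\theta)$ with $0<\theta<1$.
Errors are measured by
\[
  \ell(\D,\D')\define1-\frac1s\sum_{i,j=1}^s(\D^\top\D')_{ij}^4\in[0,1],
\]
which vanishes exactly when the atoms agree up to order and signs. Given
sequences $s=s(N)$ and $T=T(N)$, we call the dictionary \emph{learnable}
if some estimator $\tilde\D(\G,\Y)$ satisfies
$\sup_\D\E\,\ell(\tilde\D,\D)\to0$ as $N\to\infty$.

To define the threshold, let $a\sim\pi$ and $w,\xi\sim\mathcal N(0,1)$.
Let $z,z_q$ be jointly Gaussian in $\K$, standard, with correlation
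$\sqrt q$, all variables being otherwise independent. Put
$y=\abs z^2+\sigma\xi$. With $I$ denoting mutual information, set
\[
  \Psi(q)\define I(z_q;y),\qquad
  J(q)\define\sup_{r\geq0}\Big\{I(a;\sqrt r\,a+w)-\frac{r(1-q)}2\Big\},
  \qquad \delta_*\define\inf_{0<q\leq1}\frac{J(q)}{\Psi(q)} .
\]
This number lies in $(0,\infty)$ and does not depend on $s$. It is the
weak recovery threshold for known $\D$; see Proposition~\ref{prop:one} and
the comment after Proposition~\ref{prop:overlap}.

\begin{thm}\label{thm:main}
Let $s^2=o(N)$.
\begin{itemize}
\item[(a)] If $\delta>\delta_*$, the dictionary is learnable with $T=1$.
\item[(b)] If $\delta<\delta_*$, the dictionary is learnable if and only
  if $T/(s^2N)\to\infty$.
\item[(c)] If $\abs{\G\X}^2$ is replaced by $\G\X$ in~\eqref{eq:model},
  the dictionary is learnable with $T=1$ for every $\delta>0$.
\end{itemize}
The necessity in (b) holds for all $2\leq s\leq N$.
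\end{thm}

In particular, a full-size dictionary ($s=N$) requires $T\gg N^3$ signals
below the threshold. For the sparse law above, revealing the support gives
$I(a;\sqrt ra+w)\leq H(\theta)+\frac\theta2\log(1+r/\theta)$, where $H$ is
the binary entropy. Hence $\delta_*\leq(H(\theta)+\theta)/\Psi(1/2)$, and
(a) applies at arbitrarily small sampling ratios if the patches are sparse
enough.

The necessity in (b) rests on the next theorem. Let $\mu_\D$ be the law of
$\x$ in~\eqref{eq:signal}, and let $\nu$ be the uniform law on the unit
sphere of $\R^N$. Write $P_{\D,\G}$ and $Q_\G$ for the law of one column
$\y=\abs{\G\x}^2+\sigma\vxi$ given $\G$, when $\x\sim\mu_\D$ and
$\x\sim\nu$, respectively.

\begin{thm}\label{thm:kl}
For every $\delta<\delta_*$ there is $C=C(\pi,\sigma,\delta)$ such that,
for all $N$, $s$ and $\D$,
\[
  \E_\G\KL(P_{\D,\G}\,\|\,Q_\G)\leq C/N .
\]
\end{thm}

Throughout, $c$ and $C$ are positive constants that may change from line
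to line and never depend on $N$, $T$, $s$ or $\D$. In proofs, $N$ is
sufficiently large. All $O_P$ and $o_P$ terms are uniform in $\D$.

\section{Estimation Framework}\label{sec:upper}
We use a different estimator on each side of the threshold. The first one
and the lower bound both rely on a few properties of the likelihood.

\subsection{The Likelihood of One Column}
Let $\varphi_\sigma$ be the density of $\mathcal N(0,\sigma^2)$, and let
$\bar\varphi$ be the density of $y=\abs z^2+\sigma\xi$. Under the null law
$\PP_0$, the vector $\y$ is independent of $\G$ and has independent
entries with density $\bar\varphi$. For a unit vector $\x$ and a
probability measure $\mu$ on the unit sphere, put
\[
  L_\x\define\prod_{i=1}^M
  \frac{\varphi_\sigma(y_i-\abs{\g_i\x}^2)}{\bar\varphi(y_i)},\qquad
  Z_\mu\define\int L_\x\,\mu(d\x),\qquad
  F_\mu(\x)\define\E_0[L_\x\log Z_\mu].
\]
Thus $L_\x$ and $Z_\mu$ are the densities of $(\G,\y)$ with respect to
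$\PP_0$ when the signal equals $\x$ or is drawn from $\mu$. We write
$\PP_\mu$ and $\E_\mu$ for the latter model. Finally, let
$b\define\Var\abs z^2\in\{1,2\}$ and
$\lambda\define\Var(\E[\abs z^2\mid y])/b\in(0,1]$.

\begin{prop}\label{prop:lik}
Fix $\delta,\eta>0$ and $k\geq2$.
\begin{itemize}
\item[(i)] $\E_0L_\x L_{\x'}=f(\ip\x{\x'})^M$, where $f$ is even and
  increasing on $[0,1)$, and
  $1\leq f(\rho)\leq1+\lambda\rho^2+2\rho^4$ for $\rho^2\leq\frac12$.
\item[(ii)] Uniformly in $\mu$, the function $F_\mu$ is $CN$-Lipschitz,
  and $\norm{\log Z_\mu-F_\mu(\x)}_{L^k}\leq C\sqrt N$ when the signal
  equals $\x$.
\item[(iii)] For $\mu\in\{\mu_\D,\nu\}$, both $F_\mu(\x)$ and $\log Z_\mu$
  lie within $\eta N$ of $\E_\mu\log Z_\mu$ with $\PP_\mu$-probability
  $1-O(N^{-k})$.
\item[(iv)] $N^{-1}\E_{\mu_\D}\log Z_{\mu_\D}$ does not depend on $\D$.
  It tends to zero if $\delta\leq\delta_*$ and to a positive limit
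  otherwise. Moreover, $0<\delta_*\leq1/(2\lambda)$.
\end{itemize}
\end{prop}

Part (i) is the usual second-moment computation, cf.~\cite{MM}, and part
(iv) comes from~\cite{BKMMZ,MLKZ}. The proofs are in
Appendix~\ref{app:lik}.

\subsection{Learning From One Column}
Let $\delta>\delta_*$. Algorithm~\ref{alg:one} first finds a rough estimate
of $\x$. It then uses this estimate to turn the unused intensities into a
linear observation of $\x$ in Gaussian noise. Last, it maximizes a
fourth-cumulant contrast, as in independent component
analysis~\cite{Comon}.

\begin{algorithm}[htb]
\caption{Learning the dictionary from one column}\label{alg:one}
\begin{algorithmic}[1]
\REQUIRE $\G$, $\y$, a ratio $\delta'\in(\delta_*,\delta)$, and an
  operator-norm $\eta$-net $\mathcal M$ of $O(s)$ with
  $\abs{\mathcal M}\leq(3/\eta)^{s^2}$
\STATE put $\bar\mu=\abs{\mathcal M}^{-1}\sum_{\D'\in\mathcal M}\mu_{\D'}$,
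  and draw $\tilde\x$ from $L_{\x'}\bar\mu(d\x')/Z_{\bar\mu}$, using only
  the first $M'=\lfloor\delta'N\rfloor$ measurements
\STATE put $\vv=\frac{\sqrt N}{M-M'}\sum_{i>M'}(y_i-1)
  \Re(\g_i^*\g_i)\tilde\x$, and cut it into patches $\vv^1,\dots,\vv^p$
\STATE with $R=(N/s^2)^{1/12}$, put
  $m_k(\vd)=\frac1p\sum_{i=1}^p\min\{\abs{\ip\vd{\vv^i}},R\}^k$ for $k=2,4$
\STATE return a maximizer $\tilde\D$ of
  $\kappa\sum_{j=1}^s\big(m_4(\vd^j)-3m_2(\vd^j)^2\big)$ over
  $(\vd^1,\dots,\vd^s)\in O(s)$
\end{algorithmic}
\end{algorithm}

\begin{prop}\label{prop:one}
Let $\delta>\delta_*$ and $s^2=o(N)$. For sufficiently small constants
$\eta,\eps>0$, Algorithm~\ref{alg:one} gives $\abs{\ip{\tilde\x}\x}>\eps$
with probability tending to one, and $\ell(\tilde\D,\D)=o_P(1)$.
\end{prop}
\begin{IEEEproof}
\emph{Step 1.} Let $4c_*>0$ be the limit in
Proposition~\ref{prop:lik}(iv) at ratio $\delta'$. Choose
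$\D_0\in\mathcal M$ within distance $\eta$ of $\D$. The vector
$\x_0=\hat\D_0\va/\norm\va_2$ has law $\mu_{\D_0}$, and
$\norm{\x-\x_0}_2\leq\eta$. By parts (ii) and (iii),
\[
  \log Z_{\mu_{\D_0}}\geq F_{\mu_{\D_0}}(\x_0)-C\eta N-o_P(N)
  =(4c_*-C\eta)N-o_P(N).
\]
Take $C\eta\leq c_*$. Since $\log\abs{\mathcal M}=o(N)$, we have
$Z_{\bar\mu}\geq e^{2c_*N}$ with probability tending to one. By part (i),
on the other hand,
\[
  \E\Big[\int_{\abs{\ip\x{\x'}}\leq\eps}L_{\x'}\,\bar\mu(d\x')\,\Big|\,\x\Big]
  \leq f(\eps)^{M'}\leq e^{c_*N}
\]
for small $\eps$. Markov's inequality proves the first claim.

\emph{Step 2.} Condition on $\va$, $\x$ and $\tilde\x$, and let $\Pj$ be
the orthogonal projector onto the span of $\x$ and $\tilde\x$. The summands
of $\vv$ are independent with mean $\beta\x$, where
$\beta=b\ip\x{\tilde\x}$. Their images under $\Pj$ have bounded variance,
so $\norm{\Pj\vv-\beta\sqrt N\x}_2=O_P(1)$. The scalars
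$(y_i-1)\g_i\tilde\x$ depend only on $\g_i\Pj$ and the noise. Given these,
$(\I-\Pj)\vv$ is centered Gaussian with covariance $\tau^2(\I-\Pj)$, where
$\E\tau^2\leq C$. On an enlarged probability space it equals
$\tau(\I-\Pj)\w$, with $\w\sim\mathcal N(0,\I)$ independent of $\va$.
Both $\norm{\Pj\w}_2$ and $\norm\va_2-\sqrt N$ are $O_P(1)$. Therefore
\begin{equation}\label{eq:linear}
  \vv=\beta\hat\D\va+\tau\w+\ve,\qquad
  \beta,\ \beta^{-1},\ \tau,\ \norm\ve_2=O_P(1).
\end{equation}

\emph{Steps 3 and 4.} The functions $h_k(u)=\min\{\abs u,R\}^k$ are
$4R^3$-Lipschitz. Deleting $\ve$ thus changes $m_k(\vd)$ by at most
$4R^3\norm\ve_2/\sqrt p=o_P(1)$ for all unit vectors $\vd$. The pairs of
patches $\boldsymbol\zeta^i=(\va^i,\w^i)\in\R^{2s}$ are independent and
isotropic. For each fixed $C_0$, symmetrization and the contraction
principle give
\[
  \E\sup_{\norm{\mathbf u}_2\leq C_0}\Big|\frac1p\sum_{i=1}^p
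  h_k(\ip{\mathbf u}{\boldsymbol\zeta^i})
  -\E h_k(\ip{\mathbf u}{\boldsymbol\zeta^1})\Big|
  \leq CR^3\sqrt{s/p}=C(s^2/N)^{1/4}\to0 .
\]
As $R\to\infty$ and $\boldsymbol\zeta^1$ is subgaussian, the truncation
changes these expectations by $o(1)$, uniformly in $\mathbf u$. Insert
$\mathbf u=(\beta\D^\top\vd,\tau\vd)$. Cumulants of independent variables
add, so
\[
  \sup_{\norm\vd_2=1}\big|m_4(\vd)-3m_2(\vd)^2
  -\kappa\beta^4\norm{\D^\top\vd}_4^4\big|=o_P(1).
\]
The objective at $\D'$ therefore equals
$s\,[\kappa^2\beta^4(1-\ell(\D',\D))+o_P(1)]$, uniformly in $\D'$. This
proves the second claim.
\end{IEEEproof}

This establishes Theorem~\ref{thm:main}(a). For linear measurements, put
$\vv=\sqrt N\,\Re(\G^*\y)/M$. The argument for Step~2, with $\Pj$ the
projector onto $\x$, gives~\eqref{eq:linear} with $\beta=1$ for every
$\delta>0$. Steps~3 and~4 then prove Theorem~\ref{thm:main}(c).

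\subsection{Learning From Many Columns}
Below the threshold we use the covariance matrix $\Sig_\D$ of $\y$ given
$\G$. The law of $\mathbf u=\va/\norm\va_2$ is invariant under signed
permutations. Hence $\E[y_i\mid\G]=\norm{\g_i}_2^2/N$, and the
fourth-moment tensor of $\mathbf u$ is a rotation-invariant tensor plus
$\gamma$ times the diagonal tensor, where
\[
  \gamma=\E u_1^4-3\E u_1^2u_2^2=(\kappa+o(1))N^{-2}.
\]
Let $\hat\vd^l$ be the columns of $\hat\D$. Since
$\sum_l\abs{\g_i\hat\vd^l}^2=\norm{\g_i}_2^2$ for every $\D$, we obtain
\begin{equation}\label{eq:cov}
  (\Sig_\D-\Sig_{\D'})_{ij}=\gamma\big(K_{ij}(\D)-K_{ij}(\D')\big),\qquad
  K_{ij}(\D)\define\sum_{l=1}^N\big(\abs{\g_i\hat\vd^l}^2-1\big)
  \big(\abs{\g_j\hat\vd^l}^2-1\big).
\end{equation}
Put $\bar\y=\y-\E[\y\mid\G]$, which can be computed without knowing $\D$.
The following bound is proved in Appendix~\ref{app:var}.

\begin{lem}\label{lem:var}
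Fix $C_0$. If $\norm\G_2\leq C_0\sqrt N$, then
$\Var(\bar\y^\top\U\bar\y\mid\G)\leq C\norm\U_\Fro^2$ for every real
symmetric $\U$.
\end{lem}

We fit $\Sig_\D$ by a median of means, following~\cite{LM,Dep}. Form $k$
disjoint groups of $\lfloor T/k\rfloor$ columns, and let $\mathbf S_j$ be
the average of $\bar\y\bar\y^\top$ over group $j$. Let $\mathcal U$ consist
of the nonzero differences $\Sig_{\D_1}-\Sig_{\D_2}$, scaled to unit
Frobenius norm. Define $\tilde\D$ as a minimizer over $O(s)$ of the
continuous function
\begin{equation}\label{eq:mom}
  \D'\mapsto\sup_{\U\in\mathcal U}
  \big|\med_{j\leq k}\ip{\mathbf S_j-\Sig_{\D'}}\U\big| .
\end{equation}

\begin{prop}\label{prop:many}
Let $\delta>0$, $s^2\leq cN$ and $Cs^2\leq k\leq T$. Then
$\ell(\tilde\D,\D)\leq CkN/T$ with probability at least
$1-e^{-ck}-Ce^{-cN}$.
\end{prop}
\begin{IEEEproof}
Consider a family of events, defined by one polynomial inequality of
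bounded degree in $O(s^2)$ real parameters. Its VC dimension is
$O(s^2)$~\cite{GJ}. Thus, for any fixed accuracy, the frequencies in
$n\geq Cs^2$ independent trials approximate all the probabilities at once,
except with probability $e^{-cn}$. We use this fact twice.

The first use is the small-ball method~\cite{KM}. For real unit vectors,
$\E(\abs{\g_i\vd}^2-1)(\abs{\g_i\vd'}^2-1)=b\ip\vd{\vd'}^2$. For $i\neq j$
it follows that $\E K_{ij}(\D)K_{ij}(\D')=b^2N(1-\ell(\D,\D'))$, and so
\[
  \E\big(K_{ij}(\D)-K_{ij}(\D')\big)^2=2b^2N\ell(\D,\D').
\]
The difference is a Gaussian polynomial of degree at most four. By
hypercontractivity and the Paley--Zygmund inequality, its square is at
least $b^2N\ell(\D,\D')$ with probability at least an absolute constant
$c_0>0$. Let $n=\lfloor M/2\rfloor$, and split the pairs $(i,j)$ with
$i\leq n<j\leq2n$ into $n$ perfect matchings. Within a matching the pairs
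of rows are independent. Except with probability $ne^{-cn}$, therefore,
for every $\D'$ at least $c_0n/2$ pairs in each matching satisfy the lower
bound. By~\eqref{eq:cov},
\begin{equation}\label{eq:sep}
  \norm{\Sig_\D-\Sig_{\D'}}_\Fro^2\geq c\gamma^2N^3\ell(\D,\D')
  \geq c\,\ell(\D,\D')/N\qquad\text{for all }\D'.
\end{equation}

Now fix $\G$ satisfying~\eqref{eq:sep} and $\norm\G_2\leq C_0\sqrt N$.
This excludes probability at most $Ce^{-cN}$. Put $r=C\sqrt{k/T}$. By
Lemma~\ref{lem:var} and Chebyshev's inequality, for
$\mathbf\Delta=\Sig_{\D_1}-\Sig_{\D_2}$ the event
$\ip{\mathbf S_j-\Sig_\D}{\mathbf\Delta}^2>r^2\norm{\mathbf\Delta}_\Fro^2$
has probability at most $1/8$. It is defined by a polynomial of degree at
most eight in $(\D_1,\D_2)$. Except with probability $e^{-ck}$, each such
event occurs in at most a quarter of the groups. Then~\eqref{eq:mom} is at
most $r$ at $\D$, and hence at $\tilde\D$. Taking $\U$ proportional to
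$\Sig_{\tilde\D}-\Sig_\D$ gives
$\norm{\Sig_{\tilde\D}-\Sig_\D}_\Fro\leq2r$, and~\eqref{eq:sep} completes
the proof.
\end{IEEEproof}

The choice $k=\lceil s\sqrt{T/N}\rceil$ proves sufficiency in
Theorem~\ref{thm:main}(b).

\section{Limits Below the Threshold}\label{sec:lower}
Let $\delta<\delta_*$. By rotation invariance of $\G$, it suffices to prove
Theorem~\ref{thm:kl} for $\D=\I$. Note that $\nu$ is the
law~\eqref{eq:signal} for Gaussian coefficients.

Extend $\PP_\mu$ by a sample $\x'$ from the posterior
$L_{\x'}\mu(d\x')/Z_\mu$, independent of $\x$ given $(\G,\y)$. Call
$t=\sqrt N\ip\x{\x'}$ the \emph{overlap}, and let $\alpha_\mu$ be its law
when $\x,\x'$ are instead independent draws from $\mu$. We show that $t$
remains of order one under the posterior, and that at this scale
$\alpha_{\mu_\I}$ exceeds $\alpha_\nu$ by a factor of only $1+O(1/N)$.
Rotation invariance then turns this comparison of scalar laws into a bound
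on the divergence.

\subsection{Bounding the Posterior Overlap}
Let $\mu\in\{\mu_\I,\nu\}$. For each $\eta\in(0,1)$ and all sufficiently
small $\eps>0$,
\begin{equation}\label{eq:tail}
  \alpha_\mu(\abs t>u)\leq Ce^{-(1-\eta)u^2/2}
  \qquad(0\leq u\leq\eps\sqrt N).
\end{equation}
Indeed, two independent coefficient vectors satisfy
$\norm\va_2\norm{\va'}_2\geq(1-\eta/4)N$ except with probability
$2e^{-c(\eta)N}$. Bernstein's inequality bounds the probability of
$\abs{\ip\va{\va'}}>(1-\eta/4)u\sqrt N$ by
$2\exp(-(1-\eta/4)^2u^2/(2+C\eps))$.

\begin{prop}\label{prop:overlap}
Let $\mu\in\{\mu_\I,\nu\}$. There is $c_1>0$ such that, for every $k$ and
uniformly over Borel sets $A\subseteq\R$,
\[
  \PP_\mu(t\in A)\leq C\alpha_\mu(A)^{c_1}+O(N^{-k}).
\]
Moreover, every moment of $t$ under $\PP_\mu$ is bounded in $N$.
\end{prop}
\begin{IEEEproof}
We first show that, for each fixed $\eps>0$,
\begin{equation}\label{eq:large}
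  \PP_\mu(\abs t>\eps\sqrt N)=O(N^{-k}).
\end{equation}
Choose $\delta^+\in(\delta,\delta_*)$, and add measurements of $\x$ up to
a total of $M^+=\lfloor\delta^+N\rfloor$. Let $Z^+_\mu$ be the likelihood
ratio of all of them. Then $\E_\mu\log Z_\mu^+=o(N)$. For $\mu_\I$ this is
Proposition~\ref{prop:lik}(iv). For $\nu$ it follows by convexity of the
divergence, since $\nu$ is a mixture of rotations of $\mu_\I$.

Draw $\x'$ from the first $M$ measurements as before, using the same rule
under $\PP_0$. Test it on the others through the event
\[
  \mathcal A=\Big\{\frac1{M^+-M}\sum_{i>M}\tanh(y_i)
  \big(\abs{\g_i\x'}^2-1\big)>\frac{b_0\eps^2}2\Big\},\qquad
  b_0=\E\big[\tanh(y)(\abs z^2-1)\big].
\]
Here $b_0>0$, because $u\mapsto\E\tanh(u+\sigma\xi)$ is strictly
increasing. The summands are conditionally independent and uniformly
subexponential. Their mean is zero under $\PP_0$ given $\x'$, and
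$b_0\ip\x{\x'}^2$ under $\PP_\mu$ given $(\x,\x')$. Thus
$\PP_0(\mathcal A)\leq e^{-2cN}$ for some $c>0$, and
\[
  \tfrac12\PP_\mu(\abs t>\eps\sqrt N)\leq\PP_\mu(\mathcal A)
  \leq\PP_\mu(Z_\mu^+>e^{cN})+e^{cN}\PP_0(\mathcal A).
\]
Proposition~\ref{prop:lik}(iii) now gives~\eqref{eq:large}.

For small overlaps we change measure, in the manner of
planting arguments~\cite{AC}. Let $A\subseteq[-\eps\sqrt N,\eps\sqrt N]$
and $W=\iint1_A(t)L_\x L_{\x'}\,\mu(d\x)\mu(d\x')$. Since $W\leq Z_\mu^2$,
Proposition~\ref{prop:lik}(i) yields
\[
  \PP_\mu(t\in A)=\E_0\frac W{Z_\mu}\leq(\E_0W)^{1/2}
  \leq\Big(\int_Ae^{\delta(\lambda+2\eps^2)t^2}\alpha_\mu(dt)\Big)^{1/2}.
\]
As $2\delta\lambda<1$, we can choose $\eta$, and then $\eps$, so
that~\eqref{eq:tail} holds and
$(1+\eta)\delta(\lambda+2\eps^2)<(1-\eta)/2$. The $(1+\eta)$-th power of
the integrand then has a bounded integral over $\abs t\leq\eps\sqrt N$.
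H\"older's inequality and~\eqref{eq:large} prove the first claim, with
$c_1=\eta/(2+2\eta)$. The moment bounds follow from it,
from~\eqref{eq:tail} and~\eqref{eq:large}, and from $\abs t\leq\sqrt N$.
\end{IEEEproof}

In particular, every unit-norm estimate $\tilde\x$, even one that uses
$\D$, satisfies
$\E\ip{\tilde\x}\x^2\leq\E\norm{\E[\x\x^\top\mid\G,\y]}_\Fro
\leq(\E t^2/N)^{1/2}\to0$. So no column can be retrieved below $\delta_*$.

\subsection{Comparing With Gaussian Coefficients}
From here on, $\mu=\mu_\I$.

\begin{lem}\label{lem:edge}
For every $k$ there are constants $C,L$ and Borel sets $B=B_N\subseteq\R$
such that $\alpha_\mu(\R\setminus B)=O(N^{-k})$ and, as measures on $B$,
\[
  \alpha_\mu\leq(1+r_N)\alpha_\nu,\qquad r_N(t)\define C(1+\abs t)^L/N .
\]
\end{lem}
\begin{IEEEproof}
We use the following case of~\cite[Theorem~2(a)]{BG}. Let
$V_1,V_2,\dots$ be i.i.d.\ random vectors whose law has an absolutely
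continuous component with positive density on an open set. Let
$\Phi=(\Phi_1,\dots,\Phi_d)$ be smooth, with $1,\Phi_1,\dots,\Phi_d$
linearly independent on that set and with all moments of $\Phi(V_1)$
finite. Let $h$ be smooth near $\E\Phi(V_1)$, and suppose that
$\sqrt N\big(h(\frac1N\sum_i\Phi(V_i))-h(\E\Phi(V_1))\big)$ has asymptotic
variance one. Then, for every $n\geq1$, its law is within $o(N^{-n/2})$ in
total variation of the signed measure with density
$\varphi_1(t)(1+\sum_{j=1}^nN^{-j/2}q_j(t))$. The $q_j$ are polynomials
independent of $N$, and $q_1$ is odd.

Take $V_i=(a_i,a_i')$, $\Phi(a,a')=(a^2,a'^2,aa')$ and
$h(u_1,u_2,u_3)=u_3/\sqrt{u_1u_2}$. The statistic equals $t$, except on the
exponentially rare event that $\va$ or $\va'$ vanishes. Its law is
symmetric, so symmetrizing the expansion removes $q_1$. Hence both
$\alpha_\mu$ and $\alpha_\nu$ are within $O(N^{-k-1})$ in total variation
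of measures whose densities lie between $(1-e)\varphi_1$ and
$(1+e)\varphi_1$. Here $e(t)=C_0(1+\abs t)^L/N$ for some $C_0\geq1$ and $L$.

Put $r_N=5e$. On the interval $[-\log N,\log N]$ we have $e\leq1/10$, and
thus $(1+r_N)(1-e)\geq(1+1/N)(1+e)$. Take a Hahn decomposition of this
interval for $\alpha_\mu-(1+r_N)\alpha_\nu$, with negative set $B$ and
positive set $B'$. Then
\[
  \alpha_\mu(B')\geq\int_{B'}(1+r_N)\,d\alpha_\nu
  \geq(1+1/N)\,\alpha_\mu(B')-O(N^{-k-1}),
\]
so $\alpha_\mu(B')=O(N^{-k})$. By~\eqref{eq:tail}, the mass outside the
interval is also $O(N^{-k})$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:kl}]
We must bound $\E_\mu\log S$, where $S=Z_\mu/Z_\nu$. Take $B$ from
Lemma~\ref{lem:edge} with $k\geq4/c_1$, and let
$\chi=\PP_\mu(t\in B\mid\x,\G,\y)$. Proposition~\ref{prop:overlap} gives
\begin{equation}\label{eq:chi}
  \E_\mu(1-\chi)=O(N^{-4}).
\end{equation}
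Both $\nu$ and the law of $\G$ are invariant under $O(N)$. Therefore
$\E_0[L_\x L_{\x'}/Z_\nu]$ is a function $\omega(t)\geq0$ of the overlap
alone. By the definition of the posterior, $\omega\alpha_\nu$ is the law
of $t$ under $\PP_\nu$. Since
$\chi S=Z_\nu^{-1}\int1_B(t)L_{\x'}\,\mu(d\x')$, we obtain
\begin{equation}\label{eq:key}
  \E_\mu[\chi S]=\int_B\omega\,d\alpha_\mu
  \leq\int(1+r_N)\,\omega\,d\alpha_\nu
  =1+\E_\nu r_N(t)\leq1+\frac CN .
\end{equation}
The last step uses the moment bounds of Proposition~\ref{prop:overlap} for
$\nu$.

It remains to remove $\chi$. If $\chi\geq\frac12$, then
$\log S=\log(\chi S)-\log\chi\leq\chi S-1+2(1-\chi)$. The right-hand side
is nonnegative if $\chi<\frac12$. By the Cauchy--Schwarz and Markov
inequalities,
\[
  \E_\mu\log S\leq\E_\mu[\chi S]-1+2\E_\mu(1-\chi)
  +\big(\E_\mu(\log S)_+^2\big)^{1/2}\big(2\E_\mu(1-\chi)\big)^{1/2}.
\]
With $\mathcal H(\x')=\norm{\y-\abs{\G\x'}^2}_2^2/(2\sigma^2)$ we have
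$S=\int e^{-\mathcal H}d\mu/\int e^{-\mathcal H}d\nu$. Jensen's inequality
gives $\log S\leq\int\mathcal H\,d\nu$, whence
$\E_\mu(\log S)_+^2\leq CN^2$. The theorem now follows
from~\eqref{eq:chi} and~\eqref{eq:key}.
\end{IEEEproof}

\subsection{Consequences for the Dictionary}
The next proposition completes the proof of Theorem~\ref{thm:main}. The
number $(s-1)/(s+2)$ in it is the mean error of a random guess.

\begin{prop}\label{prop:risk}
Let $\delta<\delta_*$ and $2\leq s\leq N$, and let $\D$ be Haar distributed
on $O(s)$. Every estimator satisfies
\[
  \E\,\ell(\tilde\D,\D)\geq\frac{s-1}{s+2}-C\sqrt{\frac T{s^2N}},\qquad
  \PP\big(\ell(\tilde\D,\D)\leq\eps\big)
  \leq\frac{C\,(1+T/(s^2N))}{\log(1/\eps)}\quad(0<\eps\leq c).
\]
Consequently, learnability requires $T/(s^2N)\to\infty$.
\end{prop}
\begin{IEEEproof}
The columns are independent given $(\D,\G)$, and $Q_\G$ does not depend on
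$\D$. By Theorem~\ref{thm:kl},
\[
  \mathcal I\define I(\D;\G,\Y)\leq
  \E\KL(P_{\D,\G}^{\otimes T}\,\|\,Q_\G^{\otimes T})\leq CT/N .
\]
Fix $\D'$. The function $\ell(\D',\cdot)$ has Haar mean $1-3/(s+2)$. It is
$4/\sqrt s$-Lipschitz in the Frobenius norm and is unchanged by flipping a
column. By concentration on $SO(s)$~\cite[Chapter~5]{Meckes}, it is
subgaussian with variance proxy $C/s^2$. (For $s=2$, boundedness suffices.)
The Donsker--Varadhan inequality shows that $\E\,\ell(\tilde\D,\D)$ is
within $C\sqrt{\mathcal I}/s$ of that mean, which is the first bound.

If $\ell(\D',\D)\leq\eps$, then at least $s/2$ columns of $\D'^\top\D$ have
an entry whose square is at least $1-2\eps$. Each such column lies within
$2\sqrt\eps$ of one of the $2s$ signed coordinate vectors. Given fewer than
$\lfloor s/2\rfloor$ other columns, a column is uniform on a sphere of
dimension at least $s/2$. For small $\eps$, a union bound therefore gives
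\[
  \sup_{\D'}\PP\big(\ell(\D',\D)\leq\eps\big)
  \leq2^s\big(2s(C\sqrt\eps)^{s/2}\big)^{\lfloor s/2\rfloor}
  \leq(C'\eps)^{s^2/12}.
\]
Fano's inequality bounds $\PP(\ell(\tilde\D,\D)\leq\eps)$ by
$12(\mathcal I+\log2)/(s^2\log(1/(C'\eps)))$, which is the second bound.
If $T/(s^2N)$ is bounded along a subsequence, this is below $1/2$ there
for some fixed $\eps>0$.
\end{IEEEproof}

The order $1/N$ in Theorem~\ref{thm:kl} is optimal. With a bound $o(1/N)$,
the same proof would contradict Proposition~\ref{prop:many} for $s=2$.

\section{Discussion and Conclusion}\label{sec:end}
We have determined the sample complexity of phaseless learning of an
orthogonal patch dictionary, for $s=o(\sqrt N)$ and every sampling ratio
other than $\delta_*$. For a square image, the dictionary can be learned
precisely when the image could be weakly retrieved with the dictionary
known. Not knowing the dictionary thus does not raise the retrieval
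threshold, which supports the joint approach of~\cite{TEM}. Below the
threshold, no method can learn the dictionary first and the image
afterwards.

Several questions remain open. Our estimators show what is statistically
possible; we do not claim that they are efficient, or that the DOLPHIn
iteration attains these limits. The lower bound covers all $s\leq N$, but
we have matched it only for $s\leq c\sqrt N$. The model has centered,
normalized columns and omits pixel bounds, overlapping patches and
overcomplete dictionaries. We expect the same dichotomy for tight frames.
For other dictionaries, $\D\D^\top$ is visible in the second moments of the
signal and should be easier to learn than the atoms. Finally, our proofs
use the rotation invariance of $\G$, so coded diffraction patterns would
need a different argument.

\appendices
\section{Properties of the Likelihood}\label{app:lik}
\begin{IEEEproof}[Proof of Proposition~\ref{prop:lik}]
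(i) Let $H_0=1$, $H_1=(\abs z^2-1)/\sqrt b$, $H_2,\dots$ be the orthonormal
polynomials in $\abs z^2$. If $z,z'$ have real correlation $\rho$, Mehler's
formula gives $\E[H_j(z)\mid z']=\rho^{2j}H_j(z')$. Put
$\psi_j(y)=\E[H_j(z)\mid y]$ and $\lambda_j=\E\psi_j(y)^2\leq1$, so that
$\lambda_0=1$ and $\lambda_1=\lambda$. Then
$\varphi_\sigma(y-\abs z^2)/\bar\varphi(y)=\sum_j\psi_j(y)H_j(z)$. The claim
follows with $f(\rho)=\sum_j\lambda_j\rho^{2j}$, where $f(\pm1)$ may be
infinite.

(ii) Write $\log Z_\mu=\Lambda(\y)-\sum_i\log\bar\varphi(y_i)$. Thus
$\Lambda$ is the log-density of $\y$ given $\G$ under the prior $\mu$. Its
gradient is the posterior mean of $(\abs{\G\x'}^2-\y)/\sigma^2$. Reweighting
$\mu$ by a decreasing function of $\norm{\y-\abs{\G\x'}^2}_2^2$ cannot
increase the mean of this quantity, so
\[
  \norm{\nabla\Lambda(\y)}_2^2\leq\sigma^{-4}
  \int\norm{\y-\abs{\G\x'}^2}_2^2\,\mu(d\x').
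\]
Let $\y,\y'$ be random vectors with $\E\norm\y_2^2,\E\norm{\y'}_2^2\leq CN$.
Integrating along the segment between them and applying Cauchy--Schwarz
gives
\begin{equation}\label{eq:lip}
  \E\abs{\Lambda(\y)-\Lambda(\y')}
  \leq C\sqrt N\,\big(\E\norm{\y-\y'}_2^2\big)^{1/2};
\end{equation}
compare~\cite{PW}. Generate $\y,\y'$ from unit vectors $\x_1,\x_2$ with the
same $\G$ and noise. Then $\E\norm{\y-\y'}_2^2\leq CN\norm{\x_1-\x_2}_2^2$,
and the terms $\log\bar\varphi$ have equal means. This proves the Lipschitz
bound.

Now fix the signal, and let $Z^{(i)}$ and $\mu^{(i)}$ be the likelihood
ratio and the posterior without measurement $i$. We have
$Z_\mu/Z^{(i)}=\int\varphi_\sigma(y_i-\abs{\g_i\x'}^2)\,\mu^{(i)}(d\x')
/\bar\varphi(y_i)$. Numerator and denominator are averages of Gaussian
densities, so they are bounded above, and Jensen's inequality bounds them
below. This gives
\[
  \abs{\log(Z_\mu/Z^{(i)})}\leq
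  C\Big(1+y_i^2+\int\abs{\g_i\x'}^4\mu^{(i)}(d\x')\Big).
\]
Since $\mu^{(i)}$ is independent of $\g_i$, the right-hand side is bounded
in every $L^k$. So are the martingale differences of $\log Z_\mu$ obtained
by revealing the measurements one at a time. Burkholder's inequality gives
the bound $C\sqrt N$.

(iii) We may take $\D=\I$, and then $F_\mu$ is invariant under permutations
of coordinates. Fix a small $\eta'>0$. With probability $1-O(e^{-cN})$, the
empirical law of the entries of $\va$ is within $\eta'$ of their true law
in the Wasserstein distance $W_2$. Indeed, it suffices that the empirical
means of $u^2$ and of finitely many bounded continuous functions be close
to their expectations, and Bernstein's inequality applies to each. Any two
such vectors, once normalized and suitably permuted, are within $C\eta'$ of
each other. By (ii), $F_\mu$ oscillates by at most $C\eta'N$ on this event,
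and by at most $CN$ overall. This proves the claim for $F_\mu(\x)$. The
moment bounds in (ii) extend it to $\log Z_\mu$.

(iv) Independence of $\D$ follows from rotation invariance, so let $\D=\I$
and $\mu=\mu_\I$. Write $\mathsf h$ for differential entropy. Then
$\E_\mu\log Z_\mu=M\mathsf h(y)-\mathsf h(\y\mid\G)$. For
$\y'=\abs{\G\va}^2/N+\sigma\vxi$, the replica formula states that
\begin{equation}\label{eq:replica}
  \lim_{N\to\infty}\frac{M\mathsf h(y)-\mathsf h(\y'\mid\G)}N
  =\sup_{0\leq q\leq1}\{\delta\Psi(q)-J(q)\}.
\end{equation}
For $\K=\R$ this is~\cite[Theorem~1]{BKMMZ}. For $\K=\C$ it
is~\cite[Theorem~2.2 and Remark~2.3]{MLKZ}, for a Gaussian matrix and a
prior supported on $\R$.

Build $\y$ and $\y'$ from the same $(\G,\va,\vxi)$. Then
$\y-\y'=(1-\norm\va_2^2/N)\abs{\G\x}^2$, so $\E\norm{\y-\y'}_2^2\leq C$.
Gibbs' inequality and~\eqref{eq:lip} give
$\mathsf h(\y'\mid\G)\leq-\E\Lambda(\y')\leq\mathsf h(\y\mid\G)+C\sqrt N$.
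The reverse bound follows in the same way, because~\eqref{eq:lip} also
holds for the prior of $\va/\sqrt N$. Hence $N^{-1}\E_\mu\log Z_\mu$ has the
limit~\eqref{eq:replica}. Since $\Psi(0)=J(0)=0$, this limit is zero for
$\delta\leq\delta_*$ and positive otherwise.

Finally, $r\mapsto I(a;\sqrt ra+w)$ is concave and equals
$r/2-r^2/4+o(r^2)$ near zero~\cite{GWSV}. Thus $J(q)=q^2/4+o(q^2)$. The
density of $(z_q,y)$ with respect to the product of its marginals is
\[
  \sum_jq^j\psi_j(y)H_j(z_q)=1+q\,\psi_1(y)H_1(z_q)+O_{L^2}(q^2).
\]
Jensen's inequality gives $\Psi(q)\leq\log f(q)=O(q^2)$. Fatou's lemma,
applied with the nonnegative function $(1+u)\log(1+u)-u$, gives
$\liminf_{q\to0}\Psi(q)/q^2\geq\lambda/2$. Therefore
$\delta_*\leq1/(2\lambda)$. Also $J/\Psi$ is bounded below near zero, $J$ is
nondecreasing, and $\Psi\leq\Psi(1)<\infty$, so $\delta_*>0$.
\end{IEEEproof}

\section{Variance Bound}\label{app:var}
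\begin{IEEEproof}[Proof of Lemma~\ref{lem:var}]
All expectations are conditional on $\G$. Every polynomial $F$ of degree at
most six in $(\va,\vxi)$ satisfies
\begin{equation}\label{eq:poly}
  \Var F\leq C\,\E\norm{\nabla F}_2^2,\qquad
  \norm F_{L^4}\leq C\norm F_{L^2}.
\end{equation}
In one variable, the first inequality compares two norms on the
finite-dimensional space of such polynomials modulo constants. Both are
norms because the law has infinite support. The Efron--Stein inequality
extends it to many variables. The second inequality is hypercontractivity
for polynomials in independent variables~\cite[Section~3]{MOO}, applied to
the expansion of $F$ in orthonormal polynomials.

Let $\varrho=\norm\va_2^2/N$, $\mathbf z=\G\hat\D\va/\sqrt N$ and
$n_i=\norm{\g_i}_2^2/N\leq C_0^2$. The vector $\vh=\varrho\bar\y$ has entries
$h_i=\abs{z_i}^2+\varrho(\sigma\xi_i-n_i)$. These are centered polynomials
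of degree three. Using $\norm\G_2\leq C_0\sqrt N$ and
$\norm{\nabla\varrho}_2^2=4\varrho/N$, we find that, pointwise and for all
$\w\in\R^M$,
\begin{equation}\label{eq:grad}
  \Big\|\sum_iw_i\nabla h_i\Big\|_2^2\leq\sum_iw_i^2R_i,\qquad
  R_i\define C\big(\abs{z_i}^2+\varrho^2+\varrho+\varrho\norm\vxi_2^2/N\big).
\end{equation}
Here $\norm{R_i}_{L^2}\leq C$. By~\eqref{eq:poly}, it follows that
$\E\ip\w\vh^2\leq C\norm\w_2^2$ for deterministic $\w$.

Put $F=\vh^\top\U\vh$. Applying~\eqref{eq:grad} with $\w=2\U\vh$, and then
both parts of~\eqref{eq:poly}, gives
\[
  \Var F\leq C\sum_i\E\big[(\U\vh)_i^2R_i\big]
  \leq C\sum_i\norm{(\U\vh)_i}_{L^4}^2\leq C\norm\U_\Fro^2 .
\]
Moreover, $\abs{\E F}\leq\norm{\E\vh\vh^\top}_\Fro\norm\U_\Fro
\leq C\sqrt N\norm\U_\Fro$. On the event $\varrho\geq\frac12$ we have
$\bar\y^\top\U\bar\y=F/\varrho^2$, and so
\[
  \abs{\bar\y^\top\U\bar\y-\E F}\leq4\abs{F-\E F}+C\abs{\varrho-1}\,\abs{\E F}.
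\]
Since $\Var\varrho\leq C/N$, the right-hand side has second moment at most
$C\norm\U_\Fro^2$. The event $\varrho<\frac12$ has probability at most
$e^{-cN}$, while the $L^4$-norm of the left-hand side is at most
$CN\norm\U_\Fro$. Its contribution is therefore also at most
$C\norm\U_\Fro^2$.
\end{IEEEproof}

\end{document}
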